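# Near-Optimal Trajectory-Based Acceleration of Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's method improves the worst-case rate of gradient descent, but on a given problem gradient descent may be much faster than its worst case. We determine, up to logarithmic factors, how far its *actual* convergence can be accelerated on smooth convex functions. Let $\varphi(k)$ be its optimality gap after $k$ steps with a fixed stable stepsize or scaling matrix. Without knowing $\varphi$, a simple method uses $O(T\log^2T)$ gradients to reach the gap
$$2\max_{T\le k\le T^2}\,(k/T^2)^3\,\varphi(k).$$
For every prescribed upper bound on $\varphi$, we prove a matching lower bound for randomized first-order methods in high dimension. Thus a rate $k^{-p}$ can be improved to $T^{-\min\{2p,\,p+3\}}$ and no further, and an observed linear rate cannot in general be accelerated at high accuracy. For each fixed $q$, we also determine the worst-case cost of matching the best run in hindsight among $q$ tuned stepsizes, again up to logarithmic factors and in high dimension. Already for one stepsize, accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-1/4})$ queries when the tuned run terminates in a constant number of steps.

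## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),$$
where $f$ is smooth and convex and attains its minimum $f^\star$. Our reference algorithm is gradient descent with a positive definite scaling matrix $P$,
$$x^{k+1}=x^k-P\nabla f(x^k).\tag{1}$$
Its worst-case rate is $O(1/k)$, which Nesterov's method improves to $O(1/k^2)$ [16]. This comparison concerns two upper bounds. It says little about an instance on which (1) happens to converge like $k^{-5}$, or linearly.

Gao, Chu, Ye and Udell [4] proposed *trajectory-based* guarantees as an alternative to worst-case analysis. Their online scaled gradient method (OSGM) learns $P$ during the run. Asymptotically, it contracts as fast as the best fixed matrix would at the points that OSGM visits. They list acceleration as a direction for future work.

This viewpoint raises two questions that do not depend on any particular algorithm. First, can the convergence that gradient descent actually exhibits be accelerated, without knowing what causes it? Second, can one match the run that the best matrix in hindsight would itself have produced? We answer both questions, with upper and lower bounds that agree up to logarithmic factors.

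**Contributions.**

- We give a method whose error on every smooth convex function is bounded by an explicit transform of the convergence curve of gradient descent on that function (Theorem 3.2). It needs a stable scaling matrix and a budget, and no growth condition.
- We prove that this transform is optimal for every prescribed bound on the curve, against randomized methods in high dimension (Theorem 4.1). The exponent of a rate $k^{-p}$ can be doubled exactly when $p\le3$.
- We determine the cost of matching the best run from a $q$-parameter set of stable scaling matrices, for fixed $q$ (Theorems 5.1 and 5.2). The lower bound already holds for blockwise stepsizes between $1/L$ and $3/(2L)$, where $L$ is the smoothness constant.

| Benchmark | Best possible guarantee | Reference |
|---|---|---|
| Gap at most $(k+1)^{-p}$ | error $\tilde\Theta(T^{-\min\{2p,p+3\}})$ after $T$ queries | Corollary 4.1 |
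| Gap at most $e^{-k/\kappa}$, target $\varepsilon\ge\kappa^{-3}$ | $\tilde\Theta(\sqrt\kappa\,\varepsilon^{-1/6})$ queries | Corollary 4.1 |
| Gap at most $e^{-k/\kappa}$, target $\varepsilon\le\kappa^{-4}$ | $\Theta(\kappa\log(1/\varepsilon))$ queries | Corollary 4.1 |
| The iterate $x^K$, to distance $\delta$ | $\tilde\Theta(\min\{K,\sqrt{K/\delta}\})$ queries | Corollary 4.2 |
| Best scalar stepsize after $K$ steps, to excess $\varepsilon$ | $\tilde\Theta(\min\{\varepsilon^{-1/2},K^{1/5}\varepsilon^{-3/10},K^{1/2}\varepsilon^{-1/4}\})$ queries | Section 5 |

**Table 1.** Results for 1-smooth convex functions in high dimension, with $\varepsilon$, $\delta$ and $1/K$ below absolute constants. In the last two rows the initial distance to the optimal set is normalized to one.

### 1.1 Related literature

**Learning stepsizes and preconditioners.** Multidimensional backtracking [8] and OSGM [4, 2, 25] compete with a preconditioner through its condition number or its one-step progress. Recent accelerated methods match the worst-case bound of the best diagonal preconditioner after a burn-in [22], or of the best among finitely many geometries [14]. Our benchmark is the value that a tuned run actually attains. The distinction resembles the one between regret and policy regret [1]. Discretizing the stepsize by means of a sensitivity bound also appears in data-driven algorithm selection [6].

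**Acceleration beyond the basic rate.** On quadratics, Chebyshev approximation reproduces $K$ gradient steps to accuracy $\delta$ with $O(\sqrt{K\log(1/\delta)})$ gradients [20]. Under a growth condition on a whole sublevel set, restarting gives a quadratic speedup [18]. Acceleration is impossible on some nonconvex classes [5, 24]. Our functions are convex, and we assume fast convergence along a single trajectory only.

**Discretization of gradient flows.** Rulla [19] and Nochetto, Savaré and Verdi [17] proved first-order error bounds for the implicit Euler scheme on convex gradient flows. Lemma 3.1 is a discrete counterpart of their energy estimates, with a remainder that depends only on the gradient descent trajectory. Covering a long time interval with few gradients is also the idea behind stabilized Runge–Kutta methods [3]. Solving proximal subproblems by a linearly convergent method is standard [12].

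**Lower bound techniques.** We use maxima of affine functions [15], smoothing [7] and random rotations [23]. The new ingredient is an arrangement of these pieces that gradient descent traverses to an exact minimizer, and that no method can traverse much faster.

## 2 Background and preliminaries

**Notations.** For $P\succ0$, let $\|x\|_P^2=\langle x,Px\rangle$. The optimal set is $\mathcal X^\star$, and $R_P$ is the distance from $x^0$ to $\mathcal X^\star$ in the norm $\|\cdot\|_{P^{-1}}$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. Methods may use randomness and unlimited computation between queries. A method solves a task if it succeeds with probability at least $2/3$ on every instance. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, which occur only in our upper bounds.

### 2.1 Assumptions

**A1.** $f$ is convex and differentiable, and $\mathcal X^\star\neq\varnothing$.

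**A2.** $P\succ0$ is *stable*: $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac34\|y-x\|^2_{P^{-1}}$ for all $x,y$.

If $f$ is $L$-smooth, then $P=\alpha I$ is stable for every $0<\alpha\le3/(2L)$.

### 2.2 The convergence curve of gradient descent

Write $x^k$, or $x_P^k$, for the iterates (1). Define
$$\varphi(k):=f(x^k)-f^\star,\qquad g_k:=\nabla f(x^k),\qquad G_k:=\|g_k\|_P^2.$$
We call $\varphi$ the *convergence curve*. The following facts are standard.

**Lemma 2.1 (Basic properties).** Under A1 and A2, the update (1) is nonexpansive in $\|\cdot\|_{P^{-1}}$, and

1. $\varphi(k)-\varphi(k+1)\ge G_k/4$;
2. $0\le\langle g_k-g_{k+1},Pg_k\rangle\le2(G_k-G_{k+1})$;
3. $\varphi(k)\le2R_P^2/(k+1)$ and $\sqrt{G_k}\le4R_P/(k+1)$;
4. $kG_k\le8\varphi(\lceil k/2\rceil)$.

### 2.3 Accelerated subroutines

We use two properties of Nesterov's accelerated gradient descent (AGD). Both hold in any Euclidean norm [16, 21].

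- **F1.** On an $L$-smooth convex function, $N$ steps from $z^0$ give $f(z^N)\le f(u)+2L\|z^0-u\|^2/N^2$ for every point $u$, optimal or not.
- **F2.** On a smooth strongly convex function with known parameters and condition number $\chi$, $O(\sqrt\chi\log(2\chi/\xi))$ steps reduce the distance to the minimizer by a factor $\xi\in(0,1)$.

## 3 Trajectory-based acceleration

The method first computes a point close to a late iterate of gradient descent. It then runs AGD from that point, and we apply F1 with the late iterate as the comparator.

### 3.1 Skipping gradient steps

One proximal step can replace a block of gradient steps. The resulting error is controlled by the *decrease* of the squared gradient norm over the block.

**Lemma 3.1 (Block replacement).** Under A1 and A2, let $a\ge0$ and $h\ge1$ be integers. For any $y$, let $y^+$ minimize $f+\frac1{2h}\|\cdot-\,y\|_{P^{-1}}^2$. Then
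$$\|y^+-x^{a+h}\|_{P^{-1}}^2\le\|y-x^a\|_{P^{-1}}^2+4h^2(G_a-G_{a+h}).$$

By F2, a block of length $h$ costs about $\sqrt h$ gradients. Algorithm 1 uses blocks of length about $k^2/T^2$ at time $k$, which spends the same budget on each dyadic time interval.

> **Algorithm 1:** $\mathrm{Skip}(P,K,T)$
>
> 1. Set $k=\min\{K,2T\}$ and compute $y=x^k$ by (1).
> 2. While $k<K$:
>    - Set $h=\min\{\lfloor k^2/T^2\rfloor,\,K-k\}$.
>    - Run AGD from $y$ on $f+\frac1{2h}\|\cdot-\,y\|_{P^{-1}}^2$, in the norm $\|\cdot\|_{P^{-1}}$. Use the step count of F2 with $\chi=1+3h/2$ and $\xi=1/(5K)$.
>    - Replace $y$ by the result and $k$ by $k+h$.
> 3. Output $y$.

**Theorem 3.1 (Tracking).** Under A1 and A2, let $T\ge2$ and $1\le K\le T^2$ be integers. Algorithm 1 uses $O(T\log^2T)$ gradients. If $K\le2T$, it uses $K$ gradients and outputs $x^K$. Otherwise its output satisfies
$$\|y-x^K\|_{P^{-1}}^2\le\frac{1024(1+4\ln K)}{T^4}\max_{T\le k\le K}k^3\varphi(k)\le2048(1+4\ln K)\frac{K^2}{T^4}R_P^2.$$

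### 3.2 Algorithm design and analysis

For a curve $\varphi$, define
$$\Phi(T):=\max_{T\le k\le T^2}\Big(\frac k{T^2}\Big)^3\varphi(k).\tag{2}$$

> **Algorithm 2:** Trajectory-based acceleration, with input $x^0$, $P$, $T$
>
> 1. Compute $y=\mathrm{Skip}(P,T^2,T)$.
> 2. Run $\lceil56\,T\sqrt{1+8\ln T}\,\rceil$ steps of AGD on $f$ from $y$, in the norm $\|\cdot\|_{P^{-1}}$ with $L=3/2$.
> 3. Output the result $\hat x$.

**Theorem 3.2 (Trajectory-based acceleration).** Under A1 and A2, for every integer $T\ge2$, Algorithm 2 uses $O(T\log^2T)$ gradients and satisfies
$$f(\hat x)-f^\star\le2\,\Phi(T).$$

*Remark 1.* The term $k=T^2$ in (2) equals $\varphi(T^2)$, which corresponds to a full quadratic speedup. It is the largest term whenever $k^3\varphi(k)$ is nondecreasing.

*Remark 2.* Splitting the maximum at $K$ and using Lemma 2.1 gives
$$f(\hat x)-f^\star\le\min_{K\ge1}\Big\{2\big(f(x^K)-f^\star\big)+\frac{4R_P^2K^2}{T^6}\Big\}.$$
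The choice $K=T^2$ recovers Nesterov's rate, up to the logarithmic overhead in the gradient count.

## 4 Lower bounds

### 4.1 Hard instances

One construction gives all our lower bounds. Let $\mathcal P_0=\{I\}$. For $q\ge1$ and a partition of the coordinates into $q$ blocks, let $\mathcal P_q$ consist of the diagonal matrices that are constant on each block and have entries in $[1,3/2]$. All these matrices are stable for 1-smooth functions.

**Proposition 4.1 (Hard instances).** For each $q\ge0$ there are constants $K_q,c_q>0$ with the following property. Let $K\ge K_q$, $m\ge1$ and $T\ge1$ be integers with
$$T\le c_q\,m^q\sqrt{K\min\{K,m\}}.$$
In a dimension polynomial in $K$ and $m$, there are a partition, a point $x^0$ and a random 1-smooth convex function $f$ such that:

1. For some $P\in\mathcal P_q$, the iterate $x_P^K$ is an exact minimizer, and $\|x_P^K-x^0\|\le q+2$.
2. For every randomized method, with probability at least $4/5$, each of its first $T$ query points satisfies $f(x)-f^\star\ge c/(mT)^2$. Here $c>0$ is absolute.
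3. If $q=0$, then $f(x^0)-f^\star\le K_0/K+1/T^2$.

Each of $m^q$ candidate matrices leads gradient descent along its own track through a low-dimensional space. A track contains about $\min\{K,m\}$ small cells, and each cell hides a chain of random directions. Gradient descent moves slightly along these directions as it passes, whereas one query uncovers at most one of them.

On one secret track, the accumulated displacement meets a hidden constraint. The constraint deflects the iterate into the optimal set of a second, much smaller hard function. A method that has not explored enough of the secret track must minimize this second function from scratch.

### 4.2 Optimality for every convergence curve

**Theorem 4.1 (Optimality).** There are absolute constants $c>0$ and $C\in\mathbb N$ such that the following holds. Let $\bar\varphi$ be any positive nonincreasing sequence, with transform $\bar\Phi$ as in (2), and let $T\ge1$. In a dimension polynomial in $T$, for every randomized method with $T$ queries, there is a 1-smooth convex $f$ such that

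- gradient descent with $P=I$ satisfies $\varphi(k)\le\bar\varphi(k)$ for all $k$, and
- with probability at least $4/5$, the method's output satisfies $f(\hat x)-f^\star\ge c\,\bar\Phi(CT)$.

The method in Theorem 4.1 may know $\bar\varphi$, whereas Algorithm 2 does not use it.

**Corollary 4.1 (Polynomial and linear rates).** Consider the 1-smooth convex functions, in arbitrary dimension, whose curve for $P=I$ is bounded by $\bar\varphi$.

1. Let $\bar\varphi(k)=(k+1)^{-p}$ with $p>0$ fixed. The optimal error after $T$ queries is $\tilde\Theta(T^{-\min\{2p,p+3\}})$.
2. Let $\bar\varphi(k)=e^{-k/\kappa}$ with $\kappa\in\mathbb N$, and let $\varepsilon$ be below an absolute constant. Reaching gap $\varepsilon$ takes $\tilde\Theta(\sqrt\kappa\,\varepsilon^{-1/6})$ queries if $\varepsilon\ge\kappa^{-3}$, and $\Theta(\kappa\log(1/\varepsilon))$ queries if $\varepsilon\le\kappa^{-4}$.

Hence no guarantee of the form $O(\sqrt\kappa\log(1/\varepsilon))$ holds when $\kappa$ describes only the observed rate of gradient descent. At high accuracy, gradient descent itself is optimal on this class, up to a constant factor.

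**Corollary 4.2 (Computing a late iterate).** For 1-smooth convex functions in arbitrary dimension, and $\delta$ and $1/K$ below absolute constants, finding a point within distance $\delta R_I$ of $x_I^K$ takes $\tilde\Theta(\min\{K,\sqrt{K/\delta}\})$ queries.

## 5 The best scaling matrix in hindsight

Let $\mathcal P$ be a set of positive definite matrices. Given $K$ and $\varepsilon\in(0,1]$, we seek a point $\hat x$ with
$$f(\hat x)\le f(x_P^K)+\varepsilon R_P^2\qquad\text{for every stable }P\in\mathcal P.\tag{3}$$
The method is not told which matrices are stable. We measure the size of $\mathcal P$ as follows.

**A3.** For each $\eta\in(0,1]$ there is a set $\mathcal N_\eta$ of at most $\Gamma\eta^{-q}$ positive definite matrices such that every $P\in\mathcal P$ satisfies $Q\preceq P\preceq(1+\eta)Q$ for some $Q\in\mathcal N_\eta$.

For $q$ blockwise stepsizes in $[\alpha_{\min},\alpha_{\max}]$, a geometric grid gives $\Gamma=(1+2\ln(\alpha_{\max}/\alpha_{\min}))^q$. The cost of (3) is governed by
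$$\tau_q(K,\varepsilon):=\min\Big\{\varepsilon^{-\frac12},\ \ K^{\frac1{2q+3}}\varepsilon^{-\frac{2q+1}{4q+6}},\ \ K^{\frac1{q+1}}\varepsilon^{-\frac q{2q+2}}\Big\}.$$

### 5.1 Pooling many runs

Nearby matrices produce nearby iterates.

**Lemma 5.1 (Sensitivity).** Under A1 and A2, if $0\prec Q\preceq P\preceq(1+\eta)Q$, then $Q$ is stable and
$$\|x_P^K-x_Q^K\|_{P^{-1}}\le4\eta(1+\ln K)R_Q.$$

The best run therefore ends near the affine hull of the endpoints of a grid of runs. Starting AGD separately from every endpoint would multiply the two costs. The next lemma makes them add.

**Lemma 5.2 (Minimization near a subspace).** Let $f$ be convex and 2-smooth, let $V$ be a given subspace of dimension $N$, and let $\delta,\epsilon\in(0,1]$. With $\tilde O(1+N+\delta/\sqrt\epsilon)$ queries, one can find $y$ such that $f(y)\le f(u)+\epsilon$ for every $u$ satisfying
$$\|u\|\le1,\qquad\operatorname{dist}(u,V)\le\delta,\qquad f(0)-f(u)\le1.$$

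The proof combines the center-of-gravity method [11], an accelerated level step [9] and a Gaussian margin argument [10].

### 5.2 Algorithm design and analysis

The algorithm runs Skip for every matrix in a grid and then applies Lemma 5.2 to the span of the resulting displacements. Appendix D.3 specifies the parameters.

**Theorem 5.1 (Matching the tuned run).** Under A1 and A3, a deterministic method achieves (3) with $\tilde O(2^q\,\Gamma^2\,\tau_q(K,\varepsilon))$ queries.

**Theorem 5.2 (Price of hindsight).** Fix $q\ge0$, and let $K\ge K_q$ and $\varepsilon\in(0,1]$. There are a dimension polynomial in $K$ and $1/\varepsilon$, and a partition into blocks, for which the following holds. Every randomized method that achieves (3) for $\mathcal P_q$ on all 1-smooth convex functions needs at least $c_q'\tau_q(K,\varepsilon)-2$ queries, where $c_q'>0$ depends only on $q$. This remains true under the promise that some $x_P^K$ is an exact minimizer.

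*Remark 3.* For fixed $K\ge K_q$, the cost is $\tilde\Theta(\varepsilon^{-q/(2q+2)})$. So for $q\ge1$, no method can match the tuned run with an overhead polylogarithmic in $1/\varepsilon$ and $n$. This is consistent with [4], where the comparator is evaluated at the learner's own iterates. On smooth convex functions, that comparator cannot be replaced by the tuned run at such a small cost.

## 6 Practical considerations

Algorithm 2 needs only gradients, products with $P$, and a constant number of stored vectors. We have not optimized its constants or tested it numerically. The method of Theorem 5.1 also uses function values and centroids of truncated Gaussian distributions, and we claim only its query bound. The lower bounds require high dimension, so they do not exclude faster methods whose cost grows with $n$.

## 7 Conclusions and future directions

On smooth convex functions, the transform (2) describes how much acceleration a bound on the convergence curve of gradient descent permits, up to logarithmic factors. The function $\tau_q$ describes the cost of competing with tuned stepsizes. It would be useful to remove the logarithmic factors and to treat composite and stochastic problems. For $q\ge1$, our hard instances use stepsizes above $1/L$, and we leave open whether the same lower bound holds for stepsizes at most $1/L$.

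# Appendix

In Appendices A and B we replace $f$ by $f(P^{1/2}\,\cdot)$. Thus $P=I$, the function is $\frac32$-smooth, and we write $R=R_P$.

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Smooth convex functions satisfy the cocoercivity inequality
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac23\|\nabla f(x)-\nabla f(y)\|^2,$$
which gives nonexpansiveness. Item 1 is A2 applied to one step.

Cocoercivity at $x^k$ and $x^{k+1}$ gives $\langle g_k-g_{k+1},g_k\rangle\ge\frac23\|g_k-g_{k+1}\|^2$. Hence
$$G_k-G_{k+1}=2\langle g_k-g_{k+1},g_k\rangle-\|g_k-g_{k+1}\|^2\ge\tfrac12\langle g_k-g_{k+1},g_k\rangle,$$
which is item 2. In particular, $G_k$ is nonincreasing, so item 1 yields
$$\varphi(j)\ge\tfrac14(k-j+1)G_k\qquad(j\le k).\tag{4}$$
Taking $j=\lceil k/2\rceil$ proves item 4.

For a minimizer $x^\star$, cocoercivity and convexity give $\|x^{j+1}-x^\star\|^2\le\|x^j-x^\star\|^2-\frac12\varphi(j)$. Therefore $\sum_{j\le k}\varphi(j)\le2R^2$. Monotonicity of $\varphi$ and (4) now give item 3. ∎

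## B Proof of results in Section 3

### B.1 Proof of Lemma 3.1

Let $b=a+h$. For $a\le k<b$, define
$$D_k:=f(x^b)-f(x^k)-\langle g_k,x^b-x^k\rangle=\sum_{l=k}^{b-1}\big[f(x^{l+1})-f(x^l)+\langle g_k,g_l\rangle\big].$$
By convexity and Lemma 2.1,
$$f(x^{l+1})-f(x^l)\le-\langle g_{l+1},g_l\rangle\le-G_l+2(G_l-G_{l+1}).$$
Also $\langle g_k,g_l\rangle-G_l\le\frac12(G_k-G_l)$, and this term vanishes for $l=k$. Summing gives
$$D_k\le\big(\tfrac{h-1}2+2\big)(G_a-G_b)\le2h(G_a-G_b).\tag{5}$$

Let $g^+=\nabla f(y^+)$, so that $y=y^++hg^+$. Convexity gives
$$f(y^+)\ge f(x^b)-D_k+\langle g_k,y^+-x^b\rangle,\qquad f(x^b)\ge f(y^+)+\langle g^+,x^b-y^+\rangle.$$
Adding these, we get $\langle g^+-g_k,y^+-x^b\rangle\ge-D_k$. Since
$$y-x^a=(y^+-x^b)+\sum_{k=a}^{b-1}(g^+-g_k),$$
expanding the square yields $\|y-x^a\|^2\ge\|y^+-x^b\|^2-2\sum_kD_k$. The lemma follows from (5). ∎

### B.2 Proof of Theorem 3.1

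Assume $K>2T$, since the other case is immediate. Let $2T=k_0<k_1<\dots<k_s=K$ be the successive values of $k$, and put $h_i=k_{i+1}-k_i$.

**Cost.** Every block except possibly the last satisfies $k_i^2/(2T^2)\le h_i\le k_i$. For these blocks,
$$\sqrt{h_i}\le\sqrt2\,Th_i/k_i\le3T\ln(k_{i+1}/k_i).$$
The last block has $\sqrt{h_i}\le T$. So $\sum_i\sqrt{h_i}=O(T\log T)$, and F2 contributes another factor $O(\log T)$.

**Accumulated remainder.** Let $\Psi=\max_{T\le k\le K}k^3\varphi(k)$. By item 4 of Lemma 2.1, $l^4G_l\le64\Psi$ for $2T\le l\le K$. Put $b_i^2=4h_i^2(G_{k_i}-G_{k_{i+1}})$. Since $h_i\le l^2/T^2$ for $l\ge k_i$, summation by parts gives
$$\sum_ib_i^2\le\frac4{T^4}\sum_{l=2T}^{K-1}l^4(G_l-G_{l+1})\le\frac{256\Psi(1+4\ln K)}{T^4}=:B^2.$$
Moreover, $\|x^{k_{i+1}}-x^{k_i}\|\le h_i\sqrt{G_{k_i}}\le B$.

**Inexact solves.** Let $E_i$ be the distance from the algorithm's $i$-th point to $x^{k_i}$, and let $\bar E_i=(E_i^2+b_i^2)^{1/2}$. By Lemma 3.1, the exact proximal point is within $\bar E_i$ of $x^{k_{i+1}}$. It is therefore within $2\bar E_i+B$ of the starting point of the inner solve. Thus
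$$E_{i+1}\le\bar E_i+\xi(2\bar E_i+B).$$
We have $E_0=0$ and $5s\xi\le1$. By induction, $\bar E_i\le2B$ and
$$E_i\le\Big(\sum_{j<i}b_j^2\Big)^{1/2}+5i\xi B.$$
Hence $E_s\le2B$, which is the first bound. The second follows from $\varphi(k)\le2R^2/k$. ∎

### B.3 Proof of Theorem 3.2

With $K=T^2$, Theorem 3.1 gives $\|y-x^{K}\|^2\le1024(1+8\ln T)T^2\Phi(T)$. Applying F1 with $u=x^K$ yields
$$f(\hat x)-f^\star\le\varphi(T^2)+\frac{3\cdot1024}{56^2}\Phi(T)\le2\Phi(T).\qquad∎$$

## C Proof of results in Section 4

### C.1 Construction for Proposition 4.1

Let $K_q=\lceil60\ln(2q+4)\rceil$ and $c_q=10^{-5}/(3K_q)$. Set
$$J=\min\{m,\lfloor K/K_q\rfloor\},\qquad d=\big\lfloor\sqrt{K/(K_qJ)}\big\rfloor,\qquad S=Jd,\qquad H=2Jd^2.$$
Then $H\ge2$ and $K/(2K_q)\le H\le2K/K_q$. Also $S\ge\sqrt{K\min\{K,m\}}/(3K_q)$, so $T\le10^{-5}m^qS$. The remaining parameters are
$$\mu=\frac1{20H},\qquad\nu=\frac\mu{1-\mu},\qquad r=\frac1{8000m},\qquad\gamma^2=\frac{\nu r^2}{16d},$$
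$$\rho=\gamma d\sqrt S,\qquad M=10^4T,\qquad\sigma=\frac{\rho}{32M^{3/2}}.$$
Note that $\rho^2=\nu Hr^2/32\in[r^2/640,\,r^2]$.

The variable is $x=(w,y)$, where $w=(a_1,\dots,a_q,s)\in\mathbb R^{q+1}$ and $y\in\mathbb R^{n'}$. Coordinate $a_j$ belongs to block $j$, and $s$ and $y$ belong to block 1. The starting point has $a_j=-1$, $s=1$ and $y=0$.

A *track* is a vector of block stepsizes
$$\alpha\in\{\tfrac54+\tfrac i{4m}:1\le i\le m\}^q.$$
For $q=0$ there is one track, with stepsize $\alpha_1=1$.

**Reference runs.** Let $\psi_0(w)=\frac\nu2\max\{\|w\|^2,\frac14\}$. Let $\operatorname{prox}_0$ be its proximal map under the constraint $a\ge0$. For a track with matrix $P$, restricted here to the coordinates of $w$, define
$$\bar p^k_\alpha=\operatorname{prox}_0(\bar w^k),\qquad\bar w^{k+1}=\bar w^k+P(\bar p^k_\alpha-\bar w^k),\qquad\bar w^0=w^0.\tag{6}$$
This is gradient descent on a 1-smooth convex function, so the update is nonexpansive in $\|\cdot\|_{P^{-1}}$.

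The first step gives $a_j=\alpha_j-1$ and $s=1-\mu\alpha_1$. At a point $w\ge0$ there are two cases.

- If $(1-\mu)\|w\|>\frac12$, then $\operatorname{prox}_0(w)=(1-\mu)w$.
- Otherwise $\operatorname{prox}_0(w)=tw$ with $t\in[1-\mu,1]$ and $\|tw\|\le\frac12$. The stepsizes lie in $[1,3/2]$, so the next iterate lies coordinatewise between $0$ and $tw$. It is a minimizer, and the run stays there.

In the first case, for $k\ge1$, the coordinates of $\bar p^k_\alpha$ are
$$(1-\mu)(\alpha_j-1)(1-\mu\alpha_j)^{k-1}\quad(j\le q),\qquad(1-\mu)(1-\mu\alpha_1)^k.\tag{7}$$
This case applies for $1\le k\le H$. In that range all coordinates exceed $1/5$, and the last is at least $0.9$.

**Lemma C.1 (Separation).** Let $k\ge0$ and $1\le k'\le H$. If $\alpha\ne\alpha'$ or $|k-k'|>d^2$, then $\|\bar p^k_\alpha-\bar p^{k'}_{\alpha'}\|\ge5r$.

*Proof.* The claim is immediate if $\|\bar p_\alpha^k\|\le\frac12$. It is also immediate if $k=0$ and $q\ge1$, since then $\bar p^0_\alpha$ has $a=0$. In all other cases (7) applies to both points.

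Put $A=\|\alpha-\alpha'\|_\infty$ and $B=\mu|k-k'|$. Since $\mu d^2=1/(40J)$, the hypothesis gives $A+B\ge1/(40m)$. Let $\Lambda$ be the largest absolute difference between the logarithms of corresponding coordinates.

On $[1,3/2]$, the function $-\ln(1-\mu t)/\mu$ and its derivative take values in $[1,2]$. Also $\mu k'\le1/20$. The last coordinate in (7) therefore gives $\Lambda\ge B-0.1A$.

If $q\ge1$, choose $j$ with $|\alpha_j-\alpha_j'|=A$. The derivative of $\ln(t-1)$ is at least 2, so coordinate $j$ gives $\Lambda\ge1.9A-2B$.

In all cases $4\Lambda\ge A+B$. The distance is thus at least $\frac15(1-e^{-1/(160m)})\ge5r$. ∎

**Cells.** A *cell* is a pair $c=(\alpha,j)$ with $1\le j\le J$. Its *window* is the set of $d^2$ integers
$$(2j-2)d^2<k\le(2j-1)d^2.$$
Let $W_c$ be the set of points $\bar p^k_\alpha$ with $k$ in this window. By Lemma C.1, distinct sets $W_c$ are at least $5r$ apart.

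**The function.** Choose a uniformly random orthonormal family in $\mathbb R^{n'}$. It consists of vectors $u_{c,i}$, for all cells $c$ and $1\le i\le d$, and vectors $v_1,\dots,v_M$. Independently choose a uniformly random *secret track*, and put
$$u=\frac1{\sqrt S}\sum_{c\text{ on the secret track}}\ \sum_{i=1}^du_{c,i},\qquad v=\frac1{\sqrt M}\sum_{l=1}^Mv_l.$$
Define the pieces
$$b_{c,i}(w,y)=\gamma^2(4d-2i)-\gamma\langle u_{c,i},y\rangle-\tfrac\nu2\operatorname{dist}^2(w,W_c),$$
$$b'_l(y)=\sigma^2(4M-2l)-\sigma\langle v_l,y\rangle.$$
On the set
$$a\ge0,\qquad\langle u-v,y\rangle\le\rho/2,\qquad\|y\|\le6\rho,\tag{8}$$
let
$$\psi(w,y)=\max\Big\{\psi_0(w),\ \tfrac\nu2\|w\|^2+\max_{c,i}b_{c,i}(w,y)\Big\}+\max\Big\{0,\ \max_lb_l'(y)\Big\}.$$
Elsewhere let $\psi=+\infty$.

The function $\frac\nu2\|w\|^2+b_{c,i}$ is a maximum of affine functions indexed by $W_c$. Hence $\psi$ is closed and convex, and $\psi\ge\nu/8$. We take its Moreau envelope
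$$f(x)=\min_p\big\{\psi(p)+\tfrac12\|x-p\|^2\big\}.$$
It is convex and 1-smooth, and has the same minimizers and minimum value as $\psi$. Its gradient is $x-p$, where $p=(p_w,p_y)$ is the proximal point.

### C.2 Proof of Proposition 4.1, items 1 and 3

Run (1) with the secret stepsizes. We first omit the constraint $\|y\|\le6\rho$. Step 3 shows that every proximal point satisfies it anyway, so omitting it does not change the run.

At step $k$, the optimality conditions read
$$p_y=y^k+\gamma\sum_{c,i}\pi_{c,i}u_{c,i}+\sigma\sum_l\pi'_lv_l-\beta(u-v),\qquad y^{k+1}=y^k+\alpha_1(p_y-y^k).\tag{9}$$
The multipliers have the following properties.

- They are nonnegative, and each of $\pi$ and $\pi'$ sums to at most one.
- Only pieces that attain their respective maximum at $p$ receive weight.
- If $\sum\pi_{c,i}<1$, then $\psi_0$ attains the first maximum.
- If $\beta>0$, then $\langle u-v,p_y\rangle=\rho/2$.

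Call a step *active* if $\pi\neq0$. Summing over the steps before $k$, define
$$X_k=\frac{\alpha_1\gamma}{\sqrt S}\sum\sum_{c,i}\pi_{c,i},\qquad Y_k=\alpha_1\sum\beta,\qquad Z_{k,l}=\alpha_1\sigma\sum\pi'_l.$$

**Step 1: the run follows its track.** We prove the following by induction on $k$.

- (a) $Y_k+\beta\le4\rho$ and $Y_{k+1}\le4\rho$.
- (b) $\|p_w-\bar p^k_\alpha\|\le r/4$.
- (c) A cell receives weight only if it is on the secret track and $k$ is within $d^2$ of its window. In particular, active steps have $k\le H$.

By (c), at most $H+1\le3Sd$ earlier steps are active, so $X_k\le4.5\rho$. If $\beta>0$, then (9) gives
$$\rho/2=\langle u-v,p_y\rangle\le X_k+\gamma/\sqrt S-2(Y_k+\beta).$$
Hence $Y_k+\beta\le2.5\rho$ and $Y_{k+1}\le3.75\rho$. If $\beta=0$, then $Y_{k+1}=Y_k$. This proves (a).

It follows that $\langle u_{c,i},p_y\rangle\ge-4\rho/\sqrt S=-4\gamma d$ for all $c,i$. A piece with positive weight has $b_{c,i}(p)\ge0$, so
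$$\tfrac\nu2\operatorname{dist}^2(p_w,W_c)\le8d\gamma^2=\tfrac\nu2r^2.\tag{10}$$
At an active step, $p_w$ therefore has positive coordinates and norm above $\frac12$. Every affine function carrying weight has $w$-gradient $\nu z$ for some $z$ with $\|z-p_w\|\le r$. Consequently
$$p_w=\operatorname{prox}_0(w^k+e),\qquad\|e\|\le\nu r.$$
At an inactive step the same holds with $e=0$. By nonexpansiveness of (6),
$$\|w^k-\bar w^k\|\le\tfrac32(H+1)\nu r,\qquad\|p_w-\bar p^k_\alpha\|\le\big(\tfrac32(H+1)+1\big)\nu r\le r/4.$$
This proves (b). Claim (c) follows from (b), (10) and Lemma C.1.

**Step 2: every secret cell contributes.** During the window of a secret cell $c$, only $c$ can receive weight. We claim that $\alpha_1$ times the total weight it receives over the run is at least $d^2$. This is clear if its weight is one at all $d^2$ steps of the window.

Otherwise, at some step of the window, $\psi_0(p_w)=\frac\nu2\|p_w\|^2$ attains the first maximum. Then $b_{c,i}(p)\le0$ for every $i$. By (b), the distance term in $b_{c,i}$ is at most $d\gamma^2/2$. So $\langle u_{c,i},p_y\rangle\ge\gamma d$ for all $d$ indices $i$, and (9) gives the claim.

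Summing over the $J$ secret cells yields
$$X_{H+1}\ge\gamma Jd^2/\sqrt S=\rho.\tag{11}$$

**Step 3: the proximal points stay in the ball.** If $\pi_{c,i}>0$, then $\langle u_{c,i},p_y\rangle\le\gamma(4d-2)$. The same coordinate of $y^{k+1}$ is larger by at most $\gamma/2$. If $\pi_{c,i}=0$, this coordinate does not increase. Therefore $|\langle u_{c,i},p_y\rangle|\le4\gamma d$ on the secret track. On other tracks it is zero.

Next,
$$\langle v_l,p_y\rangle=Z_{k,l}+\sigma\pi'_l+(Y_k+\beta)/\sqrt M.\tag{12}$$
If $\pi'_l>0$, the left side is at most $\sigma(4M-2)$. By induction,
$$Z_{k,l}+\sigma\pi_l'\le4M\sigma=\rho/(8\sqrt M).\tag{13}$$
Together with (a), these bounds give $\|p_y\|^2\le(4\rho)^2+(33\rho/8)^2<(6\rho)^2$.

**Step 4: termination.** At step $k=H+1$, (9) and (11) give $\langle u+v,p_y\rangle\ge\rho$. With (8), this implies $\langle v,p_y\rangle\ge\rho/4$. Equations (12) and (13) then force $Y_k+\beta\ge\rho/8$.

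Hence $\langle v_l,p_y\rangle\ge4M\sigma$ for every $l$. All the pieces $b'_l$ are negative, so $\pi'=0$ and
$$y^{k+1}=p_y-(\alpha_1-1)\beta(u-v).$$
This point satisfies the second constraint in (8), and every $b'_l$ remains negative there. All later steps are inactive, so $y$ never changes again.

From step $H+1$ onward, $w$ follows the update (6). It starts from a positive point of norm at most $q+2$, so it stops within $\mu^{-1}\ln(2q+4)+2$ steps. The total number of steps is at most
$$H+4+20H\ln(2q+4)\le K.$$
The final point has zero gradient and value $\nu/8=f^\star$. Its distance from $x^0$ is at most $\sqrt{q+1}+\frac12+6\rho\le q+2$. This proves item 1.

For $q=0$, the point $x^0$ satisfies (8). Hence
$$f(x^0)\le\psi(x^0)\le\tfrac\nu2+4d\gamma^2+4M\sigma^2\le\frac{K_0}K+\frac1{T^2},$$
which proves item 3. ∎

### C.3 Proof of Proposition 4.1, item 2

We run the method against a simulated oracle that does not depend on the secret track. We then show that its answers are correct with probability at least $4/5$.

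**The simulation.** Initially no direction is revealed. The *truncated function* is obtained from $\psi$ by deleting the constraint $\langle u-v,y\rangle\le\rho/2$ and all pieces whose direction is unrevealed. On the $t$-th query $x=(w,y)$, the oracle does the following.

1. It reveals $v_t$ and computes the proximal point $\tilde p$ of the truncated function at $x$.
2. If a cell $c$ satisfies $\operatorname{dist}(\tilde p_w,W_c)\le2r$, it reveals the first unrevealed direction $u_{c,i}$ of that cell, if there is one. At most one cell qualifies.
3. It computes the proximal point $p$ of the updated truncated function, and returns the corresponding envelope value and gradient.

**Two likely events.** Let $\epsilon_0=\min\{\gamma,\sigma\}/10$. Given the simulated history and the revealed directions, the unrevealed directions form a uniformly random orthonormal family in the orthogonal complement of the revealed ones.

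Take $n'$ to be a sufficiently large polynomial in $K$ and $m$. By concentration on the sphere and a union bound, the following holds with probability at least $0.9$: for each of the $T$ queries, every direction $z$ that is unrevealed when the query is issued satisfies
$$|\langle z,y\rangle|\le\frac{\epsilon_0}{8\rho}\|y\|.\tag{14}$$

The simulation reveals at most $T$ cell directions and is independent of the secret track. The expected number revealed on that track is thus at most $T/m^q\le10^{-5}S$. With probability at least $0.9$, this number is at most $10^{-4}S$. Assume that both events occur.

**Coordinates of the proximal points.** Each of $p_y$ and $\tilde p_y$ has the form
$$\lambda(y+\gamma\bar u+\sigma\bar v),\qquad0<\lambda\le1.$$
The factor $\lambda$ comes from the ball constraint. The vectors $\bar u$ and $\bar v$ are nonnegative combinations, of total weight at most one, of the revealed $u_{c,i}$ and $v_l$ respectively.

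It follows that $\lambda\|y\|\le6\rho+\gamma+\sigma\le8\rho$. By (14), the coordinate along an unrevealed direction has absolute value at most $\epsilon_0$. The coordinate along a direction revealed during this query is at most $1.1\gamma$ for $u_{c,i}$ and at most $1.1\sigma$ for $v_t$.

**The deleted parts do not matter at $p$.** We check the three kinds in turn.

First, for $l>t$,
$$b_l'(p_y)\le\sigma^2(4M-2t-1.9)<\sigma^2(4M-2t-1.1)\le b_t'(p_y).\tag{15}$$

Second, the same comparison shows that a newly revealed cell piece dominates all unrevealed pieces of its cell. Adding that piece raises the truncated function at $\tilde p$ by at most $4d\gamma^2$, and lowers it nowhere. Both proximal objectives are 1-strongly convex, so
$$\|p-\tilde p\|^2\le4d\gamma^2\le r^2.$$
Every cell not selected in step 2 is therefore at distance at least $r$ from $p_w$. Its unrevealed pieces satisfy $b_{c,i}(p)\le4d\gamma^2-8d\gamma^2<0$.

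Third, at most a $10^{-4}$ fraction of the directions forming $u$, and of those forming $v$, have been revealed. Hence
$$\langle u-v,p_y\rangle\le2\cdot10^{-2}\cdot6\rho+\epsilon_0(\sqrt S+\sqrt M)\le0.32\rho.$$
So the deleted constraint holds at $p$.

Thus $\psi$ dominates the truncated function everywhere and agrees with it at $p$. The two functions have the same proximal point and envelope value at $x$. By induction on $t$, the simulated and true transcripts coincide.

Finally, (15) gives, at each query,
$$f(x)-f^\star\ge\psi(p)-\frac\nu8\ge b'_t(p_y)\ge M\sigma^2=\frac{\rho^2}{1024M^2}\ge\frac c{(mT)^2}.\qquad∎$$

### C.4 Proof of Theorem 4.1

Let $T'=CT$ with $C\ge\max\{K_0,2/c_0\}$. Choose $K\in[T',T'^2]$ attaining the maximum in $\bar\Phi(T')$, and set $m=\lceil T'^2/K\rceil$. Then
$$m\le K,\qquad m\le2T'^2/K,\qquad T+1\le c_0\sqrt{Km}.$$
Apply Proposition 4.1 with $q=0$ and $T+1$ queries, counting the output as the last query. The initial gap is at most $C_1/K$, where $C_1=K_0+C^2$.

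Translate the starting point to the origin. Replace $f$ by $\lambda^2f(\cdot/\lambda)$, where $\lambda^2=K\bar\varphi(K)/C_1$. This preserves smoothness and multiplies all gaps by $\lambda^2$. The convergence curve is now at most $\bar\varphi(K)$ before step $K$ and zero from then on, so it is bounded by $\bar\varphi$.

With probability at least $4/5$, the output gap is at least
$$\frac{c\lambda^2}{m^2(T+1)^2}\ge c'\,\frac{K^3\bar\varphi(K)}{T'^6}=c'\bar\Phi(T').$$
Averaging over the random function gives a fixed instance with this property. ∎

### C.5 Proof of Corollary 4.1

For item 1, $k^{3-p}$ is monotone. Up to a constant depending on $p$, the maximum in (2) is thus attained at $k=T$ or $k=T^2$. These give $T^{-p-3}$ and $T^{-2p}$. Now apply Theorems 3.2 and 4.1.

For item 2, $k^3e^{-k/\kappa}\le2\kappa^3$ gives $\bar\Phi(T)\le2\kappa^3/T^6$. Theorem 3.2 yields the first upper bound, and gradient descent yields the second.

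Suppose $\varepsilon\ge\kappa^{-3}$, and take $T=\lfloor c_*\sqrt\kappa\,\varepsilon^{-1/6}\rfloor$ with a small constant $c_*\le1/C$. For small $\varepsilon$ we have $\sqrt\kappa\le CT\le\kappa$. Choosing $k=\kappa$ gives
$$\bar\Phi(CT)\ge\frac{\varepsilon}{e(Cc_*)^6}.$$
Suppose instead $\varepsilon\le\kappa^{-4}$, and take $T=\lfloor\kappa\ln(1/\varepsilon)/(16C)\rfloor$. Choosing $k=CT$ gives
$$\bar\Phi(CT)\ge\frac{\varepsilon^{13/16}}{\ln^3(1/\varepsilon)}.$$
In both cases $c\bar\Phi(CT)>\varepsilon$ once $c_*$ and $\varepsilon$ are small enough, and Theorem 4.1 applies. ∎

### C.6 Proof of Corollary 4.2

For the upper bound, either run gradient descent or apply Theorem 3.1 with $T=\tilde O(\sqrt{K/\delta})$.

For the lower bound, let $m=\lfloor c_*/\delta\rfloor\ge1$ for a small constant $c_*$. Let $T=\lfloor c_0\sqrt{K\min\{K,m\}}\rfloor$, which is at least 6 when $\delta$ and $1/K$ are small enough.

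Suppose that $T/3$ queries suffice to approximate $x_I^K$. Apply this method to the instance of Proposition 4.1 with $q=0$, and follow it by $\lfloor T/3\rfloor$ steps of AGD. Since $x_I^K$ is optimal and $R_I\le2$, F1 gives gap $O(\delta^2/T^2)$ with probability at least $2/3$. For small $c_*$ this is below $c/(mT)^2$, a contradiction. ∎

## D Proof of results in Section 5

### D.1 Proof of Lemma 5.1

Stability of $Q$ follows from $Q^{-1}\succeq P^{-1}$. For every vector $g$,
$$\|(P-Q)g\|_{P^{-1}}\le\|(P-Q)g\|_{Q^{-1}}\le\eta\|g\|_Q.$$
The update with $P$ is nonexpansive. Hence Lemma 2.1 gives
$$\|x_P^K-x_Q^K\|_{P^{-1}}\le\eta\sum_{k<K}\|\nabla f(x_Q^k)\|_Q\le4\eta(1+\ln K)R_Q.\qquad∎$$

### D.2 Proof of Lemma 5.2

For a large absolute constant $C$, set
$$\theta=\min\{1,\sqrt\epsilon/\delta\},\qquad\gamma^2=\frac\epsilon{2\theta},\qquad\Lambda=C\ln\frac{N+2}\epsilon,\qquad\sigma^2=\frac{\gamma^2}\Lambda.$$
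Let $\pi$ be the centered Gaussian measure with variance 1 in the directions of $V$ and variance $\sigma^2\le1$ in those of $V^\perp$. Define
$$D=N\ln\frac1\sigma+\frac12+\frac{\delta^2}{2\sigma^2},\qquad F=\lceil5D\rceil+4.$$
Then $F=O(\Lambda(1+N+\delta/\sqrt\epsilon))$. If $C$ is large enough, $Fe^{-\Lambda/2}\le\frac12$.

**The method.** Start with $y=0$. Run one phase for each $\Delta=2^j\epsilon$, with $j$ decreasing from $\lceil\log_2(1/\epsilon)\rceil$ to 0. A phase starts with $\mathcal C=\mathbb R^n$ and repeats the following $\lceil2/\theta\rceil+F$ times.

1. Let $z$ be the centroid of $\pi$ restricted to $\mathcal C$. Put $x=(1-\theta)y+\theta z$, $g=\nabla f(x)$ and $y^+=x-g/2$.
2. If $f(y^+)\le f(y)-\theta\Delta/2$, replace $y$ by $y^+$. Otherwise intersect $\mathcal C$ with $\{z':\langle g,z'-z\rangle\le0\}$.

The number of queries is as claimed.

**Analysis.** Fix an admissible $u$. We show that a phase starting with $f(y)-f(u)\le2\Delta$ ends with $f(y)-f(u)\le\Delta$. Suppose instead that the difference exceeds $\Delta$ throughout the phase. Then fewer than $2/\theta$ steps replace $y$, so at least $F$ steps make a cut.

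Convexity and smoothness give
$$f(y^+)\le f(y)-\theta\big(f(y)-f(u)\big)+\theta\langle g,z-u\rangle-\|g\|^2/4.$$
If $\langle g,z-u\rangle\le\gamma\|g\|$, the last two terms sum to at most $\theta^2\gamma^2\le\theta\Delta/2$, and $y$ is replaced. Hence every cut has $g\neq0$ and contains $u$ with margin at least $\gamma$.

Let $\mathcal C$ be the set after $F$ cuts, and let $\pi'=\mathcal N(u,\sigma^2I)$. A union bound gives $\pi'(\mathcal C)\ge1-Fe^{-\Lambda/2}\ge\frac12$.

Every halfspace containing the centroid of a logconcave probability distribution has mass at least $1/e$ [13]. So each cut removes at least a $1/e$ fraction of the remaining mass, and $\pi(\mathcal C)\le e^{-0.4F}$. The Gaussian formula for relative entropy and the data processing inequality now give
$$D\ge\mathrm{KL}(\pi'\,\|\,\pi)\ge\pi'(\mathcal C)\ln\frac1{\pi(\mathcal C)}-\ln2\ge\frac F5-\ln2>D.$$
This contradiction proves the claim. After the last phase, $f(y)\le f(u)+\epsilon$. ∎

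### D.3 Proof of Theorem 5.1

Write $\tau=\tau_q(K,\varepsilon)$. Every subroutine below makes a predetermined number of queries, so runs with unstable matrices do not affect the cost. The method returns the point of least value among $x^0$ and all subroutine outputs.

Fix a stable $P\in\mathcal P$. There is $Q_0\in\mathcal N_1$ with $Q_0\preceq P\preceq2Q_0$. This matrix is stable, and $R_{Q_0}^2\le2R_P^2$.

If $\tau=\varepsilon^{-1/2}$, run $\lceil\sqrt{6/\varepsilon}\rceil$ steps of AGD for each matrix in $\mathcal N_1$. Then F1 gives (3).

Otherwise put $m=\lceil1/(\tau\sqrt\varepsilon)\rceil\le2/(\tau\sqrt\varepsilon)$. The definition of $\tau$ gives
$$m^q\min\{K,\sqrt{Km}\}\le2^{q+1}\tau,\qquad\frac1{m\sqrt\varepsilon}\le\tau.\tag{16}$$

**Grid stage.** Run $\mathrm{Skip}(Q,K,\lceil\sqrt{Km}\rceil+1)$ for every $Q\in\mathcal N_{1/m}$. Let $V$ be the span of the displacements of the outputs from $x^0$. Then $\dim V\le\Gamma m^q$. By Theorem 3.1 and Lemma 5.1, the distance from $x_P^K$ to $x^0+V$ in the norm $\|\cdot\|_{Q_0^{-1}}$ is at most $C(1+\ln K)R_P/m$, for an absolute constant $C$.

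**Guessing the scale.** Let $b=\|\nabla f(x^0)\|_{Q_0}\le\frac32R_P$. Convexity and monotonicity of $G_k$ give
$$f(x^0)-f(x_P^K)\le KG_0\le2Kb^2.$$
If $2Kb^2\le\varepsilon R_P^2$, then $x^0$ already satisfies (3) for $P$. Otherwise
$$\tfrac23b\le R_P\le b\sqrt{2K/\varepsilon}.$$
So one of $O(\log(2K/\varepsilon))$ guesses $\hat R=2^jb$ lies in $[3R_P,6R_P]$.

**Pooling stage.** For each $Q_0\in\mathcal N_1$ and each guess $\hat R$, apply Lemma 5.2 to
$$z\mapsto\hat R^{-2}f\big(x^0+\hat RQ_0^{1/2}z\big).$$
Use the subspace $Q_0^{-1/2}V$, with $\delta=\min\{1,C(1+\ln K)/m\}$ and $\epsilon=\varepsilon/36$. For the correct $Q_0$ and $\hat R$,
$$\|x_P^K-x^0\|_{Q_0^{-1}}\le2\sqrt2R_P\le\hat R,\qquad f(x^0)-f(x_P^K)\le\tfrac34R_P^2\le\hat R^2.$$
Thus $x_P^K$ is an admissible comparator, and the output has value at most $f(x_P^K)+\varepsilon R_P^2$.

By (16), the grid stage costs $\tilde O(2^q\Gamma\tau)$ queries and the pooling stage costs $\tilde O(2^q\Gamma^2\tau)$. ∎

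### D.4 Proof of Theorem 5.2

Let $\tau=\tau_q(K,\varepsilon)$ and $m=\lceil1/(\tau\sqrt\varepsilon)\rceil\le2/(\tau\sqrt\varepsilon)$. The second and third terms in the definition of $\tau$ give
$$\tau\le m^q\sqrt{Km}\qquad\text{and}\qquad\tau\le m^qK.$$
Take $T=\lfloor c_q'\tau\rfloor$ with $c_q'\le c_q$. We may assume $T\ge1$, since the claim is otherwise trivial. Then Proposition 4.1 applies.

With probability at least $4/5$, a method with at most $T-1$ queries has output gap at least
$$\frac c{(mT)^2}\ge\frac{c\,\varepsilon}{4(c_q')^2}.$$
For small $c_q'$, this exceeds $(q+2)^2\varepsilon$. The secret matrix satisfies $P\succeq I$, so $R_P\le q+2$, and it has $f(x_P^K)=f^\star$. Hence (3) fails with probability at least $4/5$. ∎
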